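# Two-sided bounds for Hopfield storage under arbitrary linear constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider simultaneous strict storage of iid unbiased binary memories by $n$ neurons without self-couplings. Restrict the weights and biases to a linear space fixed before the memories are drawn. Let $\alpha_-(\delta)$ and $\alpha_+(\delta)$ be the lower and upper limiting capacities, in memories per neuron, of the best spaces of dimension at most $(\delta+o(1))n^2$. For $0\le\delta\le1$ and an absolute constant $C$, we prove

$$\boxed{\max\Big\{1+\frac\delta4,\ 2\delta\Big\}\le\alpha_-(\delta)\le\alpha_+(\delta)\le\min\Big\{1+C\delta\log\frac2\delta,\ 2-\frac{1-\delta}{50}\Big\}.}$$

The recent sub-two theorem for symmetric weights therefore extends to every linear constraint whose codimension is a positive fraction of $n^2$, with a deficit of the best possible order. For symmetric weights, the bound moves from $1.999999$ to $1.99$. At the other end, explicit spaces with only $O(n)$ parameters reach any fixed load below one, while any fixed load above one requires order $n^2$ parameters. The constants are not claimed to be sharp, a logarithmic gap remains as $\delta\to0$, and basins of attraction are not considered.

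## Contents

1. The problem and the two-sided result
2. Assessment of the earlier work
3. Probability inputs taken from the literature
4. New estimate I: the aperture seen by a fixed direction
5. New estimate II: a reciprocity gap for averaged centers
6. Closing the full-network argument near load two
7. A global dual near load one
8. What explicit weight sharing achieves
9. Remaining steps and limits

## 1 The problem and the two-sided result

Let $S=(s_i^\mu)$ be an $n\times m$ matrix of independent uniform signs, with one memory in each column. A network is a pair $(J,h)\in\mathbb R^{n\times n}\times\mathbb R^n$ with $J_{ii}=0$. These pairs form a space of dimension $n^2$. A network *stores* $S$ if

$$s_i^\mu\Big(\sum_{j\ne i}J_{ij}s_j^\mu+h_i\Big)>0\qquad\text{for all }i,\mu.\tag{1}$$

A *family* is a deterministic linear space $\mathcal L$ of networks. Symmetry, prescribed missing connections, and any scheme of tied weights all define families. Let $p(\mathcal L,m)$ be the probability that some member of $\mathcal L$ stores $S$. A sequence $(\mathcal L_n)$ has *density at most* $\delta$ if $\limsup\dim\mathcal L_n/n^2\le\delta$. Define

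$$\begin{aligned}\alpha_-(\delta)&=\sup\{u:\ p(\mathcal L_n,\lfloor un\rfloor)\to1\text{ for some sequence of density at most }\delta\},\\ \alpha_+(\delta)&=\inf\{u:\ p(\mathcal L_n,\lfloor un\rfloor)\to0\text{ for every sequence of density at most }\delta\}.\end{aligned}$$

**Theorem 1.1.** *There is an absolute constant $C$ such that, for all $0\le\delta\le1$,*

$$1+\frac\delta4\le\alpha_-(\delta)\le\alpha_+(\delta)\le1+C\delta\log\frac2\delta,\tag{2}$$

$$2-2(1-\delta)\le\alpha_-(\delta)\le\alpha_+(\delta)\le2-\frac{1-\delta}{50}.\tag{3}$$

*The right side of (2) is read as $1$ when $\delta=0$. For $\delta<1$, the storage probability tends to zero at the load $2-(1-\delta)/50$ itself.*

**Theorem 1.2.**

1. *For fixed $0<u<1$, there are explicit families of dimension at most $\lceil2/(1-u)\rceil n$ with $p(\mathcal L_n,\lfloor un\rfloor)\to1$. If $\limsup\dim\mathcal L_n/n<u/2$, this probability tends to zero.*
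2. *Sharing input weights within pairs of neurons gives $\alpha_-(1/2)>1.43$.*

These results show how far the theorem of [P], that symmetric storage fails at load $1.999999$, can be extended. Symmetry can be replaced by any $\varepsilon n^2$ independent homogeneous linear constraints. It cannot be replaced by an arbitrary set of $o(n^2)$ constraints, because deleting $o(n)$ inputs of each neuron leaves capacity two. The dimension of the symmetric family alone already gives failure at load $1.99$. No argument using only that dimension can give failure at $1.43$.

The upper bound in (3) is assembled in Section 6 from the estimates of Sections 4–5. Section 7 proves the upper bound in (2). Section 8 proves both lower bounds and Theorem 1.2.

## 2 Assessment of the earlier work

### 2.1 What carries over from the symmetric proof

The argument of [P] builds on an earlier manuscript discussed there. No theorem of either manuscript is assumed below, but several of their ideas are used.

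| Idea in [P] | Where it is used | What changes |
|---|---|---|
| Gaussian replacement outside a small head, with one-sided concentration | Lemma 4.1 | It is applied to fresh memories, on a domain determined by the others. |
| A two-neuron response calculation ending in $\operatorname{tr}M^2$ | Section 5 | Noise stability replaces the positive-map inequality. |
| Comparison of feasible rows with a selected center | Sections 4 and 6 | Only one direction per row is controlled, so no diameter bound is needed. |
| The ratio of total margin to total absolute margin | Section 7 | A row-weighted version is bounded for every family of small density. |

The transfer step of [P] samples finitely many neurons. That cannot work for general constraints, since a generic family of positive density does not restrict any bounded set of rows. Section 6 uses a net of rescaled families instead.

### 2.2 What the literature provides

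Cover's count gives the upper bound two [C]. For symmetric networks, Hillar, Sohl-Dickstein and Koepsell record the lower bound one and numerical evidence for a threshold between $1.5$ and $1.7$ [H]. The replica calculations in [G] and [A] concern diluted networks. Davey and Adams compare symmetry, sign and dilution constraints experimentally [DA]. Farrell et al. extend Cover's count to invariant readouts of a single classifier [FB]. None of these treats an arbitrary linear constraint coupling the rows of a recurrent network.

The construction below load one uses vectors orthogonal to the memories. This idea also underlies the projection rule [PGD] and the dual spectral rule [V]. Above load one, the construction reduces to a perceptron with interval targets, a type of problem studied by replicas in [BKM].

## 3 Probability inputs taken from the literature

All parameters are fixed before $n\to\infty$. An event holds *with overwhelming probability* if its complement has probability at most $e^{-cn}$ for large $n$. Constants may depend on the fixed parameters unless stated otherwise.

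Write $t_-=\max(-t,0)$. The letter $G$ denotes a standard Gaussian scalar, and $g,\gamma$ denote standard Gaussian vectors. The Gaussian width of a set is $\omega(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$. Let $\mathcal H$ be the space of zero-diagonal matrices with the Frobenius inner product. On $\mathcal H$, let $E_i$ be the projection onto row $i$ and let $\mathsf T$ be transposition.

### 3.1 Singular values and concentration

An iid $m\times d$ sign matrix with $m\asymp d\asymp n$ has operator norm $O(\sqrt n)$ with overwhelming probability. If $d\le(1-\varepsilon)m$, its least singular value is also at least $c\varepsilon\sqrt m$ [RV].

Let $F$ be a function of independent signs, and let $F^{(e)}$ be its value after sign $e$ is flipped. If $\sum_e(F^{(e)}-F)_+^2\le v$ everywhere, then [BLM, Theorems 3.1 and 6.7] give

$$\operatorname{Var}F\le v,\qquad\mathbb P\{F<\mathbb EF-s\}\le e^{-s^2/(2v)}.\tag{4}$$

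We also use Bonami's inequality: $\mathbb EP^4\le9^k(\mathbb EP^2)^2$ for a polynomial $P$ of degree $k$ in independent signs [O].

### 3.2 Gaussian min–max comparison

Let $\Gamma$ be a standard Gaussian matrix, with $\Gamma,G,g,\gamma$ independent. For compact domains and continuous $\phi,b$, Gordon's inequality [Go] gives

$$\begin{aligned}&\mathbb E\min_x\max_p\big[\phi(x,p)+p^\top\Gamma b(x)+G\|b(x)\|\|p\|\big]\\&\qquad\ge\mathbb E\min_x\max_p\big[\phi(x,p)+\|b(x)\|\langle\gamma,p\rangle-\|p\|\langle g,b(x)\rangle\big].\end{aligned}\tag{5}$$

### 3.3 State evolution

Let $X$ be an iid $d\times m_0$ sign matrix with $d/n\to1$ and $m_0/n\to u_0$. Let $y$ be an independent uniform sign vector. For a smooth, nonconstant, Lipschitz function $\psi$, put $\psi_y(r)=(y_\mu\psi(y_\mu r_\mu))_\mu$ and

$$\beta=-u_0\mathbb E\psi'(G),\qquad\sigma^2=1-u_0\mathbb E\psi(G)^2.\tag{6}$$

Assume $\sigma^2>0$. Take $g$ and $\sqrt n\,w^0$ to be independent standard Gaussian vectors, and iterate

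$$r^t=X^\top w^t-\psi_y(r^{t-1}),\qquad w^{t+1}=\frac1nX\psi_y(r^t)+\beta w^t+\frac\sigma{\sqrt n}g,\tag{7}$$

omitting the subtracted term at $t=0$. Let primes denote one of the following:

- the same run, in which case set $\iota=\rho=1$;
- a run with the same $X$, independent $g'$ and $w'^0$, and labels for which the pairs $(y_\mu,y'_\mu)$ are iid with correlation $\rho\in(0,1]$, in which case set $\iota=0$.

For fixed $s,t$, the following limits hold in probability. We have $\|w^t\|^2\to1$ and $\langle w^s,w'^t\rangle\to q_{s,t}$. The empirical law of $(y_\mu,y'_\mu,r^s_\mu,r'^t_\mu)$ converges, with second moments, to that of $(y,y',G,G')$. Here $G,G'$ are jointly Gaussian with unit variances and correlation $q_{s,t}$, independently of the labels. Moreover,

$$q_{s+1,t+1}=\iota\sigma^2+u_0\mathbb E[\psi_y(G)\psi_{y'}(G')],\tag{8}$$

and each initial vector has limiting overlap zero with every other iterate.

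This is the state evolution of [BM], extended to sign matrices in [WZF, Section 2.3] and applied to the two runs interleaved. The required covariance matrices are nonsingular by induction, because nonconstant functions of distinct coordinates of a nondegenerate Gaussian vector are linearly independent.

### 3.4 Cover's count and removal of the biases

On a space of dimension $D$, a collection of $m$ linear functionals realizes at most $2\sum_{j<D}\binom{m-1}j$ strict sign vectors [C]. Apply this to the fields of neuron 1, conditionally on the other rows of $S$. It gives $\alpha_+(1)\le2$ and the negative assertion in Theorem 1.2(1).

For upper bounds below two, biases can be removed. Append a coordinate $1$ to each memory, then multiply each memory by an independent sign. The result is an iid matrix with $n+1$ rows, and (1) becomes the bias-free condition for its first $n$ neurons. Give the new neuron unrestricted weights, which adds $n$ parameters. Its inequalities are solvable with probability tending to one, by the case $k=1$ of Lemma 8.1.

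Thus Sections 6–7 may assume $\mathcal L\subset\mathcal H$ and $m/n\to u$. Storage then means $A^{(i)}J_i>0$ for every $i$, where each $A^{(i)}=(s_i^\mu s_j^\mu)_{\mu,\,j\ne i}$ is an iid sign matrix.

## 4 New estimate I: the aperture seen by a fixed direction

### 4.1 A width bound for sign matrices

The first lemma is a sign-matrix version of Gordon's escape theorem; compare [OT]. Its proof follows the replacement scheme of [P].

**Lemma 4.1.** *Let $A$ be an iid $m\times d$ sign matrix with $m\asymp d\asymp n$. Fix $M\ge1$ and $\varepsilon>0$. Take either $f(t)=M|t|$ and $\kappa=1$, or $f(t)=Mt_-$ and $\kappa=1/2$. For every deterministic nonempty compact set $T$ of unit vectors, with overwhelming probability,*

$$\min_{x\in T}\frac1m\sum_\mu f((Ax)_\mu)\ge\kappa-\omega(T)\sqrt{\kappa/m}-4e^{-M^2/2}-\varepsilon.\tag{9}$$

*The probability bound is uniform in $T$. In particular, with overwhelming probability:*

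- *(a) if $\omega(T)^2\le(1-\varepsilon)m$, then no $x\in T$ has $Ax=0$;*
- *(b) if $\omega(T)^2\le(1-\varepsilon)m/2$, then no $x\in T$ has $Ax\ge0$.*

*Proof.* Fix a small $\eta>0$ and put $k=\lceil d^{4/5}\rceil$. Outside its $k$ largest coordinates, a unit vector has entries of size at most $k^{-1/2}$. Hence $T$ is covered by the $e^{o(n)}$ cells

$$\{x\in T:\ \|x_I-a\|\le\eta,\ \|x_{I^c}\|_\infty\le k^{-1/2}\},$$

where $|I|=k$ and $a$ ranges over an $\eta$-net of the unit ball of $\mathbb R^I$.

Let $F(A)$ be the minimum over one nonempty cell. Flipping $A_{\mu j}$ raises $F$ by at most $2M|x_j|/m$, where $x$ is the current minimizer. So (4) holds with $v=4M^2/m$. By a union bound, it suffices to estimate $\mathbb EF$.

Smooth $f$ at scale $\eta$, replace the cell by an $\eta$-net of at most $(3/\eta)^d$ of its points, and replace the minimum by

$$-\frac1{\theta m}\log\sum_x\exp\Big(-\theta\sum_\mu f((Ax)_\mu)\Big).$$

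For large fixed $\theta$, these operations change the expectation by $O(\eta)$, whether the entries are signs or Gaussians. The third derivative in an entry outside the columns $I$ is $O(k^{-3/2}/m)$. Replacing those entries one at a time by Gaussians therefore costs $O(dk^{-3/2})=o(1)$.

Write $f(t)=\max_{p\in\Lambda}pt$, with $\Lambda=[-M,M]$ or $[-M,0]$. Apply (5) conditionally on $A_I$, with $b(x)=x_{I^c}$. After division by $m$, the term containing $G$ costs $O(m^{-1/2})$. On the right side, choose $p$ by clipping the coordinates of

$$\xi=A_Ia+\sqrt{1-\|a\|^2}\,\gamma$$

to $\Lambda$. Throughout the cell, $\|x_{I^c}\|$ is within $\sqrt{2\eta}$ of $\sqrt{1-\|a\|^2}$. Also $g$ is independent of $p$, and deleting coordinates does not increase width. Therefore

$$\mathbb EF\ge\mathbb E[p_1\xi_1]-\omega(T)\sqrt{\mathbb Ep_1^2/m}-O(\sqrt\eta)-o(1).$$

The variable $\xi_1$ is symmetric, has variance one, and satisfies $\mathbb P\{|\xi_1|>t\}\le2e^{-t^2/2}$. Thus $\mathbb Ep_1^2\le\kappa$ and $\mathbb E[p_1\xi_1]\ge\kappa-4e^{-M^2/2}$. This proves (9). For (a) and (b), take $M$ large and the tolerance in (9) small. □

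### 4.2 Testing one direction against fresh memories

**Proposition 4.2.** *Let $K\subset\mathbb R^d$ be a deterministic closed cone, and let $\lambda,r>0$. Suppose a square-integrable map $w(g)$ satisfies*

$$\langle g,x\rangle\le\lambda\langle w(g),x\rangle\quad(x\in K),\qquad\lambda^2\big(\mathbb E\|w\|^2-r^2\big)\le(1-\varepsilon)\frac m2.$$

*Fix a unit vector $z$ with $\langle z,\mathbb Ew\rangle\ge r$. For $A$ as in Lemma 4.1, with overwhelming probability, every nonzero $x\in K$ with $Ax\ge0$ has $\langle z,x\rangle>0$. The probability bound is uniform in $K,w,\lambda,r,z$.*

*Proof.* Let $T$ consist of the unit vectors $x\in K$ with $\langle z,x\rangle\le0$. On $T$,

$$\langle g,x\rangle\le\lambda\langle w(g)-rz,x\rangle\le\lambda\|w(g)-rz\|.$$

Since $\mathbb E\|w-rz\|^2\le\mathbb E\|w\|^2-r^2$, Lemma 4.1(b) applies. □

Thus a direction chosen before $A$ is drawn sees the feasible cone as though it lay in the cone over a ball of radius $r$ about $\mathbb Ew$. In Section 6, $r^2$ is proportional to $2-u$. This is the source of the linear deficit in (3).

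## 5 New estimate II: a reciprocity gap for averaged centers

### 5.1 Regularized centers

Fix $u_0=12/7$. Choose a smooth bounded function $\psi\ge0$ with bounded second derivative and $-1<\inf\psi'\le\sup\psi'\le0$. Such functions approximate $t\mapsto t_-$ arbitrarily well in Gaussian $L^2$. Define $\beta,\sigma$ by (6), and put $\zeta=1-\beta$. Since $\mathbb E\psi'(G)=\mathbb E[G\psi(G)]$,

$$\zeta\to\tfrac17,\qquad\sigma^2\to\tfrac17\qquad\text{as }\psi\to(\cdot)_-.\tag{10}$$

Throughout, $\psi$ is a fixed, sufficiently close approximation.

Define $\ell$ by $\ell'(t+\psi(t))=-\psi(t)$ and $\ell(0)=0$. It is convex and nonincreasing, and its first three derivatives are bounded. For $X,y,g$ as in Section 3.3, let $w(y,g)$ minimize

$$F(w)=\frac\zeta2\|w\|^2-\frac\sigma{\sqrt n}\langle g,w\rangle+\frac1n\sum_{\mu\le m_0}\ell\big(y_\mu(X^\top w)_\mu\big).\tag{11}$$

Put $Y(w)_\mu=-y_\mu\ell'(y_\mu(X^\top w)_\mu)$, and write $Y$ for its value at the minimizer. Stationarity reads

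$$\zeta w=\frac\sigma{\sqrt n}g+\frac1nXY,\qquad0\le y_\mu Y_\mu\le\|\psi\|_\infty.\tag{12}$$

In particular, every moment of $\|w\|$ is bounded uniformly in $n$.

Let $S_0$ consist of the first $m_0=\lfloor u_0n\rfloor$ memories. For neuron $i$, solve (11) with row $i$ of $S_0$ as $y$, the other rows as $X$, and its own independent Gaussian vector. The solutions are the rows of a matrix $W\in\mathcal H$. The *averaged center* is $\overline W=\mathbb E_gW$, a function of $S_0$ alone.

**Proposition 5.1.** *Uniformly over deterministic orthogonal projections $Q$ on $\mathcal H$,*

$$\mathbb E\|Q\overline W\|_F^2\ge(.0704-o(1))\frac{\operatorname{rank}Q}n.\tag{13}$$

*In addition,*

$$\mathbb E\operatorname{tr}\big[(WW^\top)^2\big]=O(n^{3/2}).\tag{14}$$

The proof occupies the rest of this section.

### 5.2 Overlaps and the numerical gap

Let $a_k$ be the coefficients of $\psi$ in the normalized Hermite basis. If $G,G'$ have correlation $q$, the last term of (8) equals

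$$\Psi_\rho(q)=u_0\Big(\rho\sum_{k\text{ even}}a_k^2q^k+\sum_{k\text{ odd}}a_k^2q^k\Big).$$

This maps $[0,1]$ into itself. Its derivative is at most $u_0\mathbb E\psi'(G)^2\le\beta<1$, so it has a unique fixed point $q(\rho)$, and $q(\rho)=O(\rho)$.

Set $b_k=u_0a_k^2/(1-u_0a_1^2)$. The fixed-point equation gives

$$\lim_{\rho\downarrow0}q(\rho)/\rho=b_0,\qquad q(1)\ge b_0+b_2q(1)^2.$$

For $t_-$, the values of $a_0^2,a_1^2,a_2^2$ are $1/(2\pi),1/4,1/(4\pi)$. They give $b_0=3/(2\pi)$ and $b_2=3/(4\pi)$. We may therefore assume $b_0>.477$ and $b_2>.238$. Substituting successively gives $q(1)>.477$, then $q(1)>.531$, then $q(1)>.544$. Hence

$$q(1)-b_0>.238\cdot.544^2>.0704.\tag{15}$$

**Lemma 5.2.** *Let $y'$ be $\rho$-correlated with $y$, let $g'$ be independent, and let $w',Y'$ be the corresponding solution. Then, in $L^1$,*

$$\|w\|^2\to1,\qquad\langle w,w'\rangle\to q(\rho),\qquad\langle Y,Y'\rangle/n\to q(\rho).$$

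*Proof.* We approximate the minimizer by the iteration (7), as in [DM]. Within one run, consecutive overlaps evolve by the contraction $q\mapsto\sigma^2+\Psi_1(q)$, whose fixed point is $1$. So $\|w^{t+1}-w^t\|$ and $\|r^t-r^{t-1}\|/\sqrt n$ vanish when first $n$ and then $t$ tends to infinity.

The definition of $\ell$ and the first equation of (7) give $\|Y(w^t)-\psi_y(r^t)\|\le C\|r^t-r^{t-1}\|$. The second equation gives

$$\nabla F(w^t)=w^t-w^{t+1}+\frac1nX\big(\psi_y(r^t)-Y(w^t)\big).$$

By strong convexity, $\|w^t-w\|$ and $\|\psi_y(r^t)-Y\|/\sqrt n$ vanish in the same double limit.

For two different runs, (8) is the iteration of $\Psi_\rho$, which converges to $q(\rho)$. This proves the three limits in probability. The moment bounds from (12) give convergence in $L^1$. □

### 5.3 Response to one new feature

The following is a leave-one-feature-out estimate of the kind used in [E] and [P].

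**Lemma 5.3.** *Append an independent sign row $a^\top$ to $X$ and an independent Gaussian $g_0$ to $g$. Let $\widetilde w$ be the new minimizer, with new coordinate $\widetilde w_0$. Put $\tau=\sigma g_0+\langle Y,a\rangle/\sqrt n$. There is a scalar $\chi=\chi(X,y,g)\in(0,1/\zeta]$ such that*

$$\|\widetilde w-(w,0)\|\le\frac{|\tau|}{\zeta\sqrt n},\qquad\sqrt n\,\widetilde w_0-\chi\tau\to0\quad\text{in }L^2.$$

*Proof.* The gradient of the new objective at $(w,0)$ is $(0,-\tau/\sqrt n)$. Strong convexity gives the first claim. Since $Y$ has bounded entries, all moments of $\tau$ are bounded.

Let $D$ be the diagonal matrix of the values of $\ell''$ at $(w,0)$. Let $\widetilde D$ be its average along the segment to $\widetilde w$. The first claim and the bound on $\ell'''$ give $\|\widetilde D-D\|_F=O_{\mathbb P}(1)$. Put

$$\Sigma=X^\top X/(\zeta n),\qquad N(D)=(I+\Sigma D)^{-1},\qquad B(D)=DN(D).$$

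Then $0\preceq B(D)\preceq D$. Consequently $N(D)=I-\Sigma B(D)$ has operator norm $O_{\mathbb P}(1)$, and so does $N(\widetilde D)$. Integrating the Hessian along the segment and taking a Schur complement gives

$$\sqrt n\,\widetilde w_0=\frac\tau{\zeta+a^\top B(\widetilde D)a/n}.$$

The pair $(X,D)$ is independent of $a$. Hoeffding's inequality gives $\|N(D)a\|_\infty=O_{\mathbb P}(\sqrt{\log n})$, and a variance calculation gives $a^\top B(D)a=\operatorname{tr}B(D)+O_{\mathbb P}(\sqrt n)$. From the identity $B(\widetilde D)-B(D)=N(\widetilde D)^\top(\widetilde D-D)N(D)$,

$$\big|a^\top(B(\widetilde D)-B(D))a\big|\le\|N(\widetilde D)a\|\,\|\widetilde D-D\|_F\,\|N(D)a\|_\infty=o_{\mathbb P}(n).$$

Take $\chi=(\zeta+\operatorname{tr}B(D)/n)^{-1}$. The second claim follows in probability, and then in $L^2$ because the error is at most $2|\tau|/\zeta$. □

### 5.4 The covariance of the center

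Multiplying each row $i$ of $S_0$ by a sign $\epsilon_i$ multiplies $\overline W_{ij}$ by $\epsilon_i\epsilon_j$. Thus $\mathbb E\overline W_{ij}\overline W_{kl}=0$ unless $\{i,j\}=\{k,l\}$. By exchangeability, the second-moment operator of $\overline W$ is exactly

$$vI+v'\mathsf T\succeq(v-|v'|)I,\qquad v=\mathbb E\overline W_{12}^2,\quad v'=\mathbb E\overline W_{12}\overline W_{21}.$$

This identity lets a two-neuron calculation control an arbitrary projection. Lemma 5.2 with $\rho=1$ gives $nv\to q(1)$.

Let $s_1,s_2$ be the first two rows of $S_0$, and let $X$ consist of the remaining rows. Put $f(y)=\mathbb E_g[\chi Y]/\sqrt n$ and $\bar\chi(y)=\mathbb E_g\chi$. Averaging Lemma 5.3 over the Gaussians gives

$$\sqrt n\,\overline W_{12}=\langle f(s_1),s_2\rangle+o_{L^2}(1),\qquad\sqrt n\,\overline W_{21}=\langle f(s_2),s_1\rangle+o_{L^2}(1).$$

With $M=\mathbb E_y[f(y)y^\top]$, it follows that

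$$nv=\mathbb E\|f(y)\|^2+o(1),\qquad nv'=\mathbb E\operatorname{tr}(M^2)+o(1).$$

Since $\chi$ is bounded, Lemma 5.2 also gives

$$\mathbb E\langle f(y),f(y')\rangle=q(\rho)\,\mathbb E[\bar\chi(y)\bar\chi(y')]+o(1).$$

The case $\rho=1$ shows that $\mathbb E\bar\chi^2\to1$. Conditionally on $X$, the Fourier–Walsh expansion yields

$$\mathbb E_{y,y'}\langle f(y),f(y')\rangle=\sum_I\rho^{|I|}\|\widehat f(I)\|^2\ge\rho\|M\|_F^2\ge\rho\,|\operatorname{tr}(M^2)|.$$

By Cauchy–Schwarz, $\limsup n|v'|\le q(\rho)/\rho$. Letting $\rho\downarrow0$ and using (15) proves (13).

### 5.5 The fourth spectral moment

Keep the same $X$, and put $\bar w(y)=\mathbb E_gw(y,g)$. This function is odd. Changing $k$ labels changes the gradient of (11) by at most $C\|X\|_{\rm op}\sqrt k/n$. Strong convexity then gives

$$\|\bar w(y)-\bar w(y')\|^2\le C\|X\|_{\rm op}^2\,k/n^2.$$

For a fixed vector $z$, the set $\{y:\langle\bar w(y),z\rangle\le0\}$ has probability at least $1/2$. By (4), the Hamming distance to it has variance $O(n)$, and hence mean $O(\sqrt n)$. Therefore

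$$\mathbb E_y\langle\bar w(y),z\rangle^2=2\mathbb E_y\langle\bar w(y),z\rangle_+^2\le C\|z\|^2\|X\|_{\rm op}^2\,n^{-3/2}.$$

The map $g\mapsto w(y,g)$ is $\sigma/(\zeta\sqrt n)$-Lipschitz. The Gaussian Poincaré inequality gives $\operatorname{Var}_g\langle w,z\rangle\le C\|z\|^2/n$.

Apply these bounds to $w(s_1,g_1)$ with $z=w(s_2,g_2)$, which is independent of it given $X$. By Lemma 5.3, these two vectors, padded with zeros, are within $O(n^{-1/2})$ of $W_1,W_2$ in $L^4$. Thus $\mathbb E\langle W_1,W_2\rangle^2=O(n^{-1/2})$. Summing over pairs of rows proves (14). □

## 6 Closing the full-network argument near load two

Fix $\delta<1$ and families $\mathcal L\subset\mathcal H$ of density at most $\delta$. For $t\in(0,\infty)^n$, let $P_t$ be the projection onto $\operatorname{diag}(t)\mathcal L$, and put $Q_t=I-P_t$. The row lengths of a storing matrix may depend on $S$ and may have arbitrarily large ratios. We therefore need a version of (13) that holds for all $t$ at once.

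### 6.1 A net for all row scales

The monotonicity used in the next lemma is related to the majorization argument of Hamilton and Moitra [HM].

**Lemma 6.1.** *The set $\{P_t\}$ has a $(2/n)$-net in Frobenius norm with at most $(n^6+1)^n$ elements.*

*Proof.* Put $\Delta=\sum_i|\operatorname{tr}E_iP_t-\operatorname{tr}E_iP_s|$. We claim that

$$\|P_t-P_s\|_F\le n\sqrt{2\Delta}.\tag{16}$$

Order the rows so that $t_i/s_i$ is nonincreasing, and put $\Pi_k=E_1+\dots+E_k$. Up to a common factor, we can pass from $s$ to $t$ in fewer than $n$ stages. Stage $k$ applies $e^{x\Pi_k}$ as $x$ increases from zero. During that stage,

$$\dot P=(I-P)\Pi_kP+P\Pi_k(I-P),\qquad\frac d{dx}\operatorname{tr}\Pi_jP=2\big\|\Pi_{\min(j,k)}P(I-\Pi_{\max(j,k)})\big\|_F^2\ge0.$$

Every partial trace is thus nondecreasing along the entire path. In particular, $\operatorname{tr}\Pi_kP$ increases by at most $\Delta$ during stage $k$.

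At the start of that stage, choose an orthonormal basis of the subspace that diagonalizes the quadratic form $\|\Pi_k\cdot\|^2$. Its vectors move in mutually orthogonal planes or lines. Their angles to the range of $\Pi_k$ decrease from $\theta_a$ to $\theta'_a$, within $[0,\pi/2]$. The squared Frobenius change of the projection is

$$2\sum_a\sin^2(\theta_a-\theta'_a)\le2\sum_a(\cos^2\theta'_a-\cos^2\theta_a)\le2\Delta.$$

This proves (16). The vector $(\operatorname{tr}E_iP_t)_i$ lies in $[0,n]^n$. Divide that cube into cells of side $n^{-5}$ and choose one projection from each occupied cell. □

### 6.2 A uniform distance from the center

**Proposition 6.2.** *With probability tending to one,*

$$\inf_t\|Q_t\overline W\|_F^2\ge.0703(1-\delta)n.\tag{17}$$

*Proof.* Let $\mathcal D$ be the deterministic set of measurable maps $g\mapsto V(g)\in\mathcal H$ satisfying $\mathbb E_g\operatorname{tr}[(VV^\top)^2]\le n^{8/5}$. By (14), the event $\mathcal G=\{W\in\mathcal D\}$ has probability tending to one.

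Let $\mathcal E(V)$ be the sum of the $n$ row objectives (11), averaged over $g$. Its unconstrained minimizer is $W$. Fix a small $\theta>0$, and for each projection $Q$ define

$$\mathcal F_Q(S_0)=\inf_{V\in\mathcal D}\big\{\mathcal E(V)+\theta\|Q\,\mathbb E_gV\|_F^2\big\}.$$

On $\mathcal G$ we have $\mathcal F_0=\mathcal E(W)$ and

$$\theta\|Q\overline W\|_F^2-\frac{2\theta^2}\zeta\|\overline W\|_F^2\le\mathcal F_Q-\mathcal F_0\le\theta\|Q\overline W\|_F^2.\tag{18}$$

For the upper bound, take $V=W$. For the lower bound, put $x=\|\mathbb E_gV-\overline W\|_F$. Strong convexity increases $\mathcal E$ by at least $\zeta x^2/2$, while the penalty decreases by at most $2\theta x\|\overline W\|_F$.

Off $\mathcal G$ we still have $\mathcal F_Q\ge\mathcal F_0$. Since $\mathbb E\|\overline W\|_F^4=O(n^2)$,

$$\mathbb E\mathcal F_Q-\mathbb E\mathcal F_0\ge\theta\,\mathbb E\|Q\overline W\|_F^2-C\theta^2n-o(n),\tag{19}$$

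where $C$ does not depend on $\theta$ or $Q$.

We next bound the increments of $\mathcal F_Q$. Fix $V\in\mathcal D$, and put $U_{i\mu}=s_i^\mu\ell'(s_i^\mu(VS_0)_{i\mu})$. These entries are bounded. Flipping $s_j^\mu$ changes one label of neuron $j$ and one input of each other neuron. By Taylor's formula, $\mathcal E(V)$ changes by at most

$$\frac Cn\,\mathbb E_g\Big[|(VS_0)_{j\mu}|+|(V^\top U)_{j\mu}|+\sum_iV_{ij}^2\Big].$$

The sum of the squares of these bounds is at most

$$\frac C{n^2}\,\mathbb E_g\Big[n^2\|V\|_{\rm op}^2+n\operatorname{tr}\big[(VV^\top)^2\big]\Big]\le Cn^{4/5}.$$

Taking $V$ arbitrarily close to optimal shows that (4) applies to $\mathcal F_Q$ with $v=Cn^{4/5}$. Hence

$$\mathbb P\{\mathcal F_Q<\mathbb E\mathcal F_Q-\theta^2n\}\le\exp(-c\theta^4n^{6/5}).$$

This survives a union bound over the $e^{O(n\log n)}$ projections from Lemma 6.1. Chebyshev's inequality also gives $\mathcal F_0\le\mathbb E\mathcal F_0+\theta^2n$ with probability tending to one.

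Combining these events with (18)–(19), we obtain

$$\|Q\overline W\|_F^2\ge\mathbb E\|Q\overline W\|_F^2-C\theta n-o(n)$$

throughout the net. Passing from the net to all $Q_t$ costs at most $2\|\overline W\|_F^2/n=O_{\mathbb P}(1)$. Now use (13) and $\operatorname{rank}Q_t\ge(1-\delta-o(1))n^2$, with $\theta$ small. □

### 6.3 Separation and the contradiction

Let $u=2-(1-\delta)/50$. By (10), as $\psi$ approaches $(\cdot)_-$,

$$\frac{\sigma^2}{2\zeta^2}(u-u_0)\longrightarrow\frac72\Big(\frac27-\frac{1-\delta}{50}\Big)=1-.07(1-\delta).$$

Fix $\psi$ so that the left side exceeds $b:=1-.0702(1-\delta)$. Define positive radii by

$$r_i^2=\max\{\mathbb E_g\|W_i\|^2,1\}-b.$$

Lemma 5.2 gives $n^{-1}\sum_ir_i^2\to.0702(1-\delta)$ in $L^1$.

Let $\mathcal U_i$ be the set of positive multiples of points in the open ball of radius $r_i$ about $\overline W_i$. It is an open convex cone. If $\mathcal L$ meets $\prod_i\mathcal U_i$, then some $\operatorname{diag}(t)\mathcal L$ has squared distance less than $\sum_ir_i^2$ from $\overline W$. By (17), this has probability tending to zero.

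Otherwise, the separation theorem gives a nonzero $Z\in\mathcal H$ that is orthogonal to $\mathcal L$ and nonnegative on $\prod_i\mathcal U_i$. Because the rows can be scaled independently,

$$\langle Z_i,\overline W_i\rangle\ge r_i\|Z_i\|\qquad\text{for every }i.$$

Choose $Z$ as a function of $S_0$, and condition on $S_0$. The remaining $m-m_0$ memories are still iid.

Let $K_i$ be the cone of rows having nonnegative margins on $S_0$. By (12), the first hypothesis of Proposition 4.2 holds for $K_i$ and $W_i$ with $\lambda=\zeta\sqrt n/\sigma$. For some fixed $\varepsilon>0$ and all large $n$, the choice of $b$ gives

$$\lambda^2\big(\mathbb E_g\|W_i\|^2-r_i^2\big)\le\frac{\zeta^2}{\sigma^2}bn\le(1-\varepsilon)\frac{m-m_0}2.$$

Apply the proposition to each nonzero row of $Z$, and take a union bound over the rows. With overwhelming probability, every storing matrix $J$ has $\langle Z_i,J_i\rangle>0$ whenever $Z_i\ne0$. Then $\langle Z,J\rangle>0$, so $J\notin\mathcal L$. This proves the upper bound in (3), including failure at the stated load. □

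## 7 A global dual near load one

In this section $m/n\to1+\varepsilon$ with $0<\varepsilon\le1/2$. The constants $c,C$ in the displayed estimates are absolute.

### 7.1 Directions that depend on half of the memories

**Lemma 7.1.** *Split an iid $m\times(n-1)$ sign matrix $A$ into row blocks $A_1,A_2$ with $m_1,m_2=m/2+O(1)$ rows. Let $z$ be a random vector such that $(A_1,z)$ is independent of $A_2$. With overwhelming probability, every $x$ satisfies*

$$|\langle z,x\rangle|\le C\sqrt{\frac{\log(1/\varepsilon)}\varepsilon}\;\frac{\|z\|}n\,\|Ax\|_1.\tag{20}$$

*Proof.* Condition on $(A_1,z)$ and assume $\|z\|=1$. Since $m_1\le.76n$ for large $n$, Section 3.1 lets us assume $cnI\preceq A_1A_1^\top\preceq CnI$. For $0\le s\le1$ and $\tau>0$, consider

$$T=\{x:\ \|x\|=1,\ |\langle z,x\rangle|\ge s,\ \|A_1x\|_1\le\tau n\}.$$

Write $g=\Pi g+A_1^\top p$, where $\Pi$ projects onto $\ker A_1$. The coordinates of $p$ are centered Gaussians of variance at most $C/n$. Clipping them at $M\sqrt{C/n}$ leaves a remainder whose expected squared norm is $O(e^{-M^2/2})$. Hence

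$$\mathbb E\sup_{x\in T}\langle p,A_1x\rangle\le C\sqrt n\,(M\tau+e^{-M^2/4}).$$

On $T$ we also have $\langle\Pi g,x\rangle\le|\langle\Pi g,z\rangle|+\sqrt{1-s^2}\,\|\Pi g\|$. For large $n$, $\operatorname{rank}\Pi/m_2\le1-\varepsilon$. Consequently

$$\frac{\omega(T)}{\sqrt{m_2}}\le1-\frac{s^2+\varepsilon}2+C(M\tau+e^{-M^2/4})+o(1).$$

Apply (9) to $A_2$ with $f=M|\cdot|$. Throughout $T$,

$$\frac M{m_2}\|A_2x\|_1\ge\frac{s^2+\varepsilon}2-C(M\tau+e^{-M^2/4}).$$

Choose $M$ to be a large absolute multiple of $\sqrt{\log(1/\varepsilon)}$, and $\tau$ to be a small absolute multiple of $(s^2+\varepsilon)/M$. The right side is then at least $(s^2+\varepsilon)/4$. Every unit $x$ with $|\langle z,x\rangle|\ge s$, whether or not it belongs to $T$, therefore satisfies

$$\|Ax\|_1\ge cn(s^2+\varepsilon)/M.$$

Use this for the finitely many values $s=j\sqrt\varepsilon\le1$ with $j=0,1,\dots$. For these values $s^2+\varepsilon\ge\sqrt\varepsilon\,(s+\sqrt\varepsilon)$, and (20) follows. □

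### 7.2 Spreading the dimension over the rows

The next lemma is a block form of Forster–Barthe scaling [F, Ba]. We include its short proof.

**Lemma 7.2.** *For every $\mathcal L\subset\mathcal H$ there is a nonzero $t\in[0,\infty)^n$ such that the projection $P$ onto $\operatorname{diag}(t)\mathcal L$ satisfies $\operatorname{tr}E_iP\le\dim\mathcal L/n+1$ for all $i$.*

*Proof.* Let $d(B)$ be the dimension of the restriction of $\mathcal L$ to the rows in $B$. Choose a nonempty $B$ minimizing $\lambda=d(B)/|B|$. Then $\lambda\le\dim\mathcal L/n$. If $\lambda=0$, take $t=\mathbf 1_B$.

Otherwise let the columns of $V$ be a basis of the restriction, and set

$$\phi(x)=\log\det\Big(\sum_{i\in B}e^{x_i}V^\top E_iV\Big)-\lambda\sum_{i\in B}x_i.$$

Take $t_i=e^{x_i/2}$ on $B$ and $t_i=0$ elsewhere. Then $\partial_i\phi=\operatorname{tr}E_iP-\lambda$.

Order $B$ so that $x_1\ge x_2\ge\cdots$. Put $d_k=d(\{1,\dots,k\})\ge\lambda k$, with $d_0=0$. A greedy choice gives a nonzero maximal minor of $V$ that uses $d_k-d_{k-1}$ coordinates from row $k$. Cauchy–Binet and summation by parts give

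$$\phi(x)\ge\sum_{k<|B|}(d_k-\lambda k)(x_k-x_{k+1})-C_V\ge-C_V,$$

where $C_V$ depends only on $V$. A smooth function that is bounded below has points of arbitrarily small gradient. □

### 7.3 The weighted ratio is below one

Fix the deterministic $t,P$ of Lemma 7.2. Put $H^\mu=s^\mu(s^\mu)^\top-I\in\mathcal H$. These matrices are iid and centered, with covariance $I+\mathsf T\preceq2I$. For $b=1,2$, let $\Xi^b$ be the sum of $PH^\mu$ over half $b$ of the memories. Uniformly in $i$,

$$\mathbb E\|\Xi^b_i\|^2\le2m_b\operatorname{tr}E_iP\le(2\delta+o(1))n^2.$$

A summand $\xi=E_iPH^\mu$ has dimension $n-1$ and covariance at most $2I$. Bonami's inequality gives $\mathbb E\|\xi\|^4\le Cn^2$. Thus

$$\operatorname{Var}\|\Xi_i^b\|^2\le m_b\mathbb E\|\xi\|^4+2m_b^2\|\operatorname{Cov}\xi\|_F^2\le Cn^3.$$

The variable $\|\Xi_i^b\|^2$ is a polynomial of degree four in the signs, so its fourth central moment is $O(n^6)$. For fixed $\eta>0$, a union bound gives $\|\Xi_i^b\|^2\le(2\delta+\eta)n^2$ for all $i,b$, with probability tending to one.

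Each $\Xi_i^b$ depends on only one half of the memories. Apply Lemma 7.1 to these $2n$ vectors and their row designs. For every $J\in\mathcal L$,

$$\begin{aligned}\sum_it_i\mathbf 1^\top A^{(i)}J_i&=\Big\langle\sum_\mu H^\mu,\operatorname{diag}(t)J\Big\rangle=\sum_{i,b}t_i\langle\Xi_i^b,J_i\rangle\\&\le C\sqrt{\frac{(2\delta+\eta)\log(1/\varepsilon)}\varepsilon}\;\sum_it_i\|A^{(i)}J_i\|_1.\end{aligned}$$

If $J$ stores $S$, the first and last sums are equal and positive. Storage therefore fails with probability tending to one whenever $\varepsilon/\log(1/\varepsilon)>C_1\delta$, for an absolute $C_1$.

For $\delta=0$, this holds for every $\varepsilon$. For $\delta>0$, it holds with $\varepsilon=C_2\delta\log(2/\delta)$ and a large absolute $C_2$, provided this number is at most $1/2$. If it is larger, Cover's bound gives $\alpha_+(\delta)\le2<1+2\varepsilon$. This proves the upper bound in (2). □

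## 8 What explicit weight sharing achieves

### 8.1 One shared input per block

Partition the neurons into blocks. For each block $B$, fix a set of $d$ neurons outside it. Set all biases to zero. For $i\in B$, put

$$J_{ij}=\begin{cases}-a_B,&j\in B\setminus\{i\},\\ w_{B,j},&j\text{ in the chosen set},\\ 0,&\text{otherwise}.\end{cases}$$

This is a linear family with at most $d+1\le n$ parameters per block.

Take $a_B=1$, and let $X$ be the $d\times m$ matrix of the chosen inputs. With $N_\mu=\sum_{j\in B}s_j^\mu$, the margin of neuron $i\in B$ on memory $\mu$ is

$$1+s_i^\mu\big((X^\top w_B)_\mu-N_\mu\big).\tag{21}$$

So one vector $w_B$ serves the whole block if it predicts $N_\mu$ with error less than one. The constant $1$ in (21) comes from the missing diagonal entry.

### 8.2 Below load one

For $u<1$, use $\lceil2/(1-u)\rceil$ blocks of nearly equal size, each reading all outside neurons. Then $d\ge(1+u)n/2-1$. By Section 3.1, every $X$ has rank $m$ with overwhelming probability. Solving $X^\top w_B=N$ makes every margin equal to one. Together with Section 3.4, this proves Theorem 1.2(1) and $\alpha_-(0)\ge1$.

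### 8.3 Above load one

Fix a block size $k$. Let $I(N)=(N-1,N+1)$, except that $I(k)=(k-1,\infty)$ and $I(-k)=(-\infty,1-k)$. By (21), the block is served exactly when $(X^\top w_B)_\mu\in I(N_\mu)$ for every $\mu$. For $x>0$, define

$$D_k(x)=\mathbb E\operatorname{dist}\big(G,\,xI(N)\big)^2,$$

where $N$ is a sum of $k$ independent signs, independent of $G$.

**Lemma 8.1.** *Fix $k,x,\varepsilon$. If $m\asymp d\asymp n$ and $mD_k(x)\le(1-\varepsilon)d$, then the block can be served with overwhelming probability.*

*Proof.* Condition on the $N_\mu$, which are independent of $X$. Put $\mathcal I=\prod_\mu I(N_\mu)$. Let $T$ consist of the unit vectors $p$ with $\langle p,v\rangle\le0$ for all $v\in\mathcal I$. If the range of $X^\top$ misses the open convex set $\mathcal I$, separation shows that $\ker X$ meets $T$.

For $p\in T$ and $v\in\mathcal I$, we have $\langle g,p\rangle\le\|g-xv\|$. Hence

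$$\omega(T)^2\le\sum_\mu\mathbb E_G\operatorname{dist}\big(G,xI(N_\mu)\big)^2.$$

By Hoeffding's inequality, the sum is at most $(1-\varepsilon/2)d$ with overwhelming probability. Apply Lemma 4.1(a) to $X$, which has $d$ rows. □

A union bound handles all blocks together. There are three applications.

**Singleton blocks.** Here $D_1=1/2$. Giving each neuron $\lfloor\delta(n-1)\rfloor$ inputs proves $\alpha_-(\delta)\ge2\delta$. Giving it $n-o(n)$ inputs reaches every load below two.

**Blocks of size $k$.** Let each block read all outside neurons. Treat the fewer than $k$ leftover neurons as singletons. The density is at most $1/k$. Since $\mathbb E|G-xN|\ge\sqrt{2/\pi}$,

$$D_k(x)\le\mathbb E(|G-xN|-x)^2\le1+(k+1)x^2-2x\sqrt{2/\pi}.$$

The minimum of the right side is $1-2/(\pi(k+1))$. Taking $k=\lceil1/\delta\rceil$ gives

$$\alpha_-(\delta)\ge1+\frac2{\pi(k+1)-2}\ge1+\frac{2\delta}{3\pi-2}\ge1+\frac\delta4.$$

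This completes Theorem 1.1.

**Pairs.** With $\Phi,\varphi$ the standard normal distribution function and density,

$$D_2(x)=\tfrac12\big[(1+x^2)(1+\Phi(-x))-x\varphi(x)\big].$$

The values $\Phi(-1/4)<.4013$ and $\varphi(1/4)>.3866$ give $D_2(1/4)<.697<1/1.43$. This completes Theorem 1.2. □

## 9 Remaining steps and limits

The deficit from two is determined up to an absolute factor. The excess over one is determined up to a factor of order $\log(2/\delta)$. The logarithm enters through the clipping in Lemma 7.1, and whether it can be removed from (2) is left open. Equality of $\alpha_-(\delta)$ and $\alpha_+(\delta)$ is proved only for $\delta=0$ and $\delta=1$.

At density one half, the best family has capacity between $1.43$ and $1.99$. The finite certificates of [P] suggest that symmetry does better than the pair construction. It would be interesting to know whether symmetry is the optimal way to halve the number of parameters. The present bound neither locates the symmetric threshold nor reaches the target $1.9$ proposed in [P].

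The upper bounds require the family to be linear and fixed before the memories are drawn. The constructions give strict fixed points, with no claim about error correction or spurious states. All conclusions are asymptotic in $n$.
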